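# COMPLETE BIAS ELIMINATION FOR SMOOTH DISTRIBUTION FUNCTION ESTIMATORS AND ITS OPTIMAL SAMPLING COST

Claude

*Autonomous unpublished manuscript*

**Abstract**

Geometric extrapolation reduces the bias of a kernel estimator while keeping it nonnegative. We ask whether the bias can be removed entirely, with an estimate that is a genuine distribution function and has a density. Since Rosenblatt's theorem rules this out for a fixed sample size, we allow a random sample size $N$. For a class of densities on $[0,1]^d$ that is compact in $L^1$ and bounded away from zero, such an estimator exists if and only if every $L^1$-convergent sequence $f_k\to f$ in the class satisfies $\liminf f_k\ge f$ almost everywhere. For a known Hölder ball of order $\beta$ with a known positive lower bound, we construct one with
$$P(N>m)=O\big(m^{-\beta/(2\beta+d)}(\log m)^{-\beta/(2\beta+2d)}\big),$$
and we prove that $O$ cannot be replaced by $o$ at any interior density. The expected sample size is therefore necessarily infinite. Nevertheless, on this ball with $d=1$, for any fixed $p\in(0,1/2]$ and large $n$, one can have $N=n$ with probability $1-p$, zero bias, and a mean integrated squared error below that of the empirical distribution function of the same $N$ observations by a term of order $n^{-1-1/(2\beta+1)}$.

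*Key Words and Phrases:* Bernoulli Factory, Bias Reduction, Distribution Function, Geometric Extrapolation, Kernel Method, Nonnegativity, Sequential Estimation, Unbiased Estimation.

## 1. Introduction

Smoothing an estimator usually means accepting some bias. Much of the theory of kernel estimation concerns how small this bias can be made without losing the properties of the function being estimated.

Let $X_1,X_2,\dots$ be independent observations with distribution function $F$ and density $f$. The empirical distribution function $F_n$ of the first $n$ observations is unbiased, but it puts all its mass on the data. The estimator of Nadaraya (1964),
$$\hat F_h(x)=\frac1n\sum_{i=1}^nW\Big(\frac{x-X_i}{h}\Big),\tag{1}$$
where $W$ is the integral of a symmetric probability kernel, has a density. For smooth $f$ and suitable $h$ it also has a smaller mean integrated squared error (MISE) than $F_n$; see Azzalini (1981) and Reiss (1981). Its bias is of order $h^2$.

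Higher order kernels reduce this bias but can produce negative estimates. For densities, Terrell and Scott (1980) and Jones *et al.* (1995) avoided that defect by multiplicative corrections. Fauzi and Maesono (2017) carried the first of these methods over to distribution functions. Their estimator
$$[\hat F_h(x)]^{a^2/(a^2-1)}\,[\hat F_{ah}(x)]^{-1/(a^2-1)}\tag{2}$$
is nonnegative, and its two factors eliminate each other's $h^2$ term. This raises the question of whether such self-elimination can be continued until no bias is left, and of what nonnegativity then costs.

For a fixed sample size the known answers are mostly negative. Rosenblatt (1956) proved that no nonnegative density estimator is unbiased for all continuous densities. Doss and Sethuraman (1989) and Liu and Brown (1993) gave general conditions under which removing the bias forces the variance to diverge. Superkernel estimators are unbiased for band-limited densities (Chacón *et al.*, 2014), but they are not genuine distribution functions.

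A random sample size changes the problem. The randomized telescoping sums of McLeish (2011) and Rhee and Glynn (2015) remove bias, although they do not preserve signs. Jacob and Thiery (2015) studied when a function of a mean has a nonnegative unbiased estimator. Closest to our work is the theory of Bernoulli factories. Keane and O'Brien (1994) characterized the functions of a coin's probability that can be simulated exactly. Nacu and Peres (2005) and Holtz *et al.* (2011) related the number of tosses to the smoothness of the function; see also Koskela *et al.* (2025). These results concern a scalar parameter. Here the unknown is a whole density, and every realization of the estimate must be nonnegative everywhere and integrate to one. We know of no earlier existence theorem or sampling bound for this problem.

In Section 2 we characterize existence for compact classes bounded away from zero. For Hölder balls with a positive lower bound, we then find the exact order of the smallest possible tail of the sample size. This tail is smaller than the minimax estimation error by a power of a logarithm, and we attain it with a multiplicative self-elimination between two bandwidths, in the spirit of (2). We also show that zero bias is compatible with a reduced MISE on these balls. Section 3 contains examples, Section 4 concludes, and the proofs are in the appendices.

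## 2. Bias Elimination by Repeated Self-Elimination

Let $\mathcal F$ be a class of densities on $I=[0,1]^d$, and let $\xi$ be an auxiliary random variable independent of the data. A *sequential estimator* consists of two objects:

- a stopping time $N$ for the filtration $\sigma(\xi,X_1,\dots,X_m)$, almost surely finite under every $f\in\mathcal F$;
- a random probability measure $\tilde P$ on $I$ which, on $\{N=m\}$, is a measurable function of $(\xi,X_1,\dots,X_m)$.

We write $\tilde F$ for the distribution function of $\tilde P$. The estimator is *unbiased* if $E_f\tilde F(x)=F(x)$ for all $x$ and all $f\in\mathcal F$. Equivalently, $E_f\tilde P(A)=\int_Af$ for all Borel sets $A$. It is *smooth* if $\tilde P$ has a jointly measurable density $\tilde f$. Nonnegativity and total mass one are thus part of the definition.

The Hölder norm $\|f\|_{C^\beta}$ is the largest of the sup norms of the derivatives of order less than $\beta$ and the Hölder constants, with exponent $\beta-\lceil\beta\rceil+1$, of the derivatives of order $\lceil\beta\rceil-1$. We use one of two assumptions.

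**A1.** The class $\mathcal F$ is compact in $L^1(I)$, and its members satisfy $f\ge c$ for some $c>0$.

**A2.** The class $\mathcal F$ consists of all densities with $\|f\|_{C^\beta}\le L$ and $f\ge c$, where $\beta>0$, $L>1$ and $0<c<1$ are known.

Under A2 we call $f$ *interior* if $\|f\|_{C^\beta}<L$ and $\min f>c$. We begin with existence.

**THEOREM 2.1.** *Under A1, a smooth unbiased sequential estimator exists if and only if*
$$f_k,f\in\mathcal F,\quad \|f_k-f\|_1\to0\quad\Longrightarrow\quad\liminf_{k\to\infty}f_k\ge f\ \text{ a.e.}\tag{3}$$
*When it exists, $N$ can be chosen independent of the data. Condition (3) is necessary for every class $\mathcal F$, whether or not A1 holds.*

**Remark 1.** The construction subtracts from $f$ the expectation of an estimator, estimates what remains, and repeats. This is the idea of Keane and O'Brien (1994). Condition (3) takes the place of the continuity condition in their theorem.

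To describe the sampling cost under A2, put
$$\alpha=\frac{\beta}{2\beta+d},\qquad\lambda=\frac{\beta}{2\beta+2d},\qquad r(m)=m^{-\alpha}(\log m)^{-\lambda}.\tag{4}$$
The next two theorems are the main result.

**THEOREM 2.2.** *Under A2, there is an unbiased sequential estimator whose density $\tilde f$ is strictly positive and infinitely differentiable, whose sample size is independent of the data, and which satisfies*
$$E_f\tilde f(y)=f(y),\qquad Var_f\,\tilde f(y)\le C,\qquad P(N>m)\le C\,r(m)\tag{5}$$
*for all $f\in\mathcal F$, $y\in I$ and $m\ge2$. The constant $C$ depends only on $\beta,L,c,d$.*

**Remark 2.** The minimax error for estimating $f(y)$ from $m$ observations is of order $m^{-\alpha}$, and repeated subtraction alone gives a tail of that order. The logarithmic gain comes from the statistics
$$V(y)=\prod_{i=1}^n\Big\{1+\frac{K_h(y,X_i)-K_{2h}(y,X_i)}{nq}\Big\},\tag{6}$$
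where $K_h$ is a kernel with bandwidth $h$ and $q$ is small. The product is positive even when the noise in the difference of the two kernel estimators exceeds $q$ by a factor of order $\sqrt{\log n}$. Its expectation reproduces that difference up to a quadratic error, which later stages remove. Products of this kind are familiar from the Poisson estimator (Beskos *et al.*, 2006).

No estimator does better, even if its stopping rule depends on the data.

**THEOREM 2.3.** *Under A2, consider any unbiased sequential estimator and any interior $f$. If $P_f(N>m)=o(r(m))$ as $m\to\infty$, then*
$$\tilde P(\{X_1,\dots,X_N\})=1\qquad P_f\text{-almost surely}.$$
*Consequently, every smooth unbiased sequential estimator satisfies, at every interior $f$,*
$$\limsup_{m\to\infty}\frac{P_f(N>m)}{r(m)}>0,\qquad E_fN^s=\infty\ \text{ for all }s>\alpha.$$

**Remark 3.** A point $Y$ drawn from the estimator of Theorem 2.2 has exactly the unknown density $f$, and almost surely it is not one of the observations. Conversely, Theorem 2.3 applies to any rule that outputs a point with exactly the right law, by taking $\tilde P=\delta_Y$. Thus $r(m)$ is also the optimal cost of generating an exact new observation without copying the data.

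Although its tail is heavy, the sample size can equal a prescribed $n$ with high probability. The following theorem converts the bias of a given estimator into variance.

**THEOREM 2.4.** *Assume A2. Let $\hat f$ be an estimator based on $n$ observations whose values are uniformly bounded probability densities, and let $\hat F$ be its distribution function. Suppose that $p\in(0,1)$ satisfies*
$$\inf_{f\in\mathcal F}\ \inf_{y\in I}\ \{f(y)-(1-p)E_f\hat f(y)\}>0.\tag{7}$$
*Then for every $\varepsilon>0$ there is a smooth unbiased sequential estimator with the following properties.*

(a) *The sample size is independent of the data, $N\ge n$, $P(N=n)=1-p$ and $P(N>m)=O(r(m))$, with a constant depending on $\hat f,p,\varepsilon$.*

(b) *On $\{N=n\}$ we have $\tilde f=\hat f$.*

(c) *For all $f\in\mathcal F$ and $x\in I$,*
$$Var[\tilde F(x)]\le(1-p)\Big\{Var[\hat F(x)]+\frac1pBias^2[\hat F(x)]\Big\}+\varepsilon,\tag{8}$$
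*and the same inequality holds with $\tilde f,\hat f$ in place of $\tilde F,\hat F$.*

Condition (7) holds whenever the bias of $\hat f$ is uniformly at most $pc$. We finally compare risks, with $MISE(\tilde F)=E\int_0^1(\tilde F-F)^2dx$. The fair competitor is $F_N$, the empirical distribution function of all $N$ observations.

**THEOREM 2.5.** *Assume A2. In each of the following cases there is a smooth unbiased sequential estimator with property* (a) *of Theorem 2.4 and with the stated bound, uniformly in $f\in\mathcal F$.*

(i) *For fixed $p\in(0,1)$ and all large $n$, we have $\sup_yE\{\tilde f(y)-f(y)\}^2\le C_p\,n^{-2\beta/(2\beta+d)}$.*

(ii) *For $d=1$, all large $n$ and any $p$ with $n^{-\beta/(\beta+1)}\le p\le1/2$, we have*
$$MISE(\tilde F)\le MISE(F_N)-\frac{\kappa}{n}\Big(\frac pn\Big)^{1/(2\beta+1)},\tag{9}$$
*where $\kappa>0$ depends only on $\beta,L,c$.*

**Remark 4.** Part (i) is the usual minimax rate, now attained with zero bias. For fixed $p$, the gain in (9) has the order of the second order minimax term found by Golubev and Levit (1996) for Sobolev classes. For $\beta>1$ it is of larger order than the classical $n^{-4/3}$ gain of (1).

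## 3. Examples

Table 1 summarizes several classes on $[0,1]$. The first three rows follow from Theorems 2.2 and 2.3.

Table 1: Smooth unbiased sequential estimation for $d=1$

| Class | Estimator exists | Optimal order of $P(N>m)$ |
|---|---|---|
| A2 with $\beta=1$ | yes | $m^{-1/3}(\log m)^{-1/4}$ |
| A2 with $\beta=2$ | yes | $m^{-2/5}(\log m)^{-1/3}$ |
| A2 with $\beta=3$ | yes | $m^{-3/7}(\log m)^{-3/8}$ |
| Decreasing, $1/2\le f\le2$ | yes | not determined here |
| Total variation at most $1$, $f\ge1/2$ | no | |
| All $C^\infty$ densities with $f\ge1/2$ | no | |
| Lipschitz constant at most $16$, no lower bound | no | |

**Monotone densities.** This class satisfies A1. Convergence in $L^1$ implies convergence at the interior continuity points of the limit, so (3) holds.

**Bounded variation and unknown smoothness.** Take a small nonzero $\psi\in C_c^\infty(0,1)$ with $\int\psi=0$. Arrange the densities $1+\psi(2^jy-k)$, $0\le k<2^j$, in one sequence. It lies in the fifth and sixth classes and converges to $1$ in $L^1$. For some $\delta>0$, each level $j$ falls below $1-\delta$ on a set of fixed positive measure. Hence (3) fails. In particular, the bound $L$ in A2 cannot be left unspecified.

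**No lower bound.** The last class is compact and satisfies (3). For each closed rational interval $B\subset[0,1]$ of length at most $1/2$, it contains the density proportional to $\operatorname{dist}(y,B)$. Unbiasedness at this density forces $\tilde P(B)=0$ for Lebesgue-almost every stopped sample that avoids $B$. Taking all such $B$ shows that $\tilde P$ is concentrated on the data.

**Signed estimates.** Under A2, let $\hat f_m$ be probability densities with $E|\hat f_m(y)-f(y)|\le Cm^{-\alpha}$, and let $J\ge1$ have arbitrary probabilities $p_j>0$. The estimator of Rhee and Glynn (2015),
$$\hat f_n+(\hat f_{2^Jn}-\hat f_{2^{J-1}n})/p_J,$$
is unbiased, integrates to one and has mean absolute error $O(n^{-\alpha})$. Its sample size can have moments of all orders. The cost in Theorem 2.3 therefore disappears if unbounded estimates of either sign are accepted.

## 4. Conclusion

Over a known Hölder ball bounded away from zero, the bias of a smooth distribution function estimator can be eliminated completely. The estimate remains a genuine distribution function, and in one dimension it can still improve on the empirical distribution function. The price is a random sample size whose optimal tail has order $r(m)$. Since its mean is infinite, the construction marks the limit of nonnegative bias reduction and is not proposed for routine use. The optimal tail for shape-restricted classes, and the best constant in Theorem 2.3, remain open.

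## A Appendices

The letter $C$ denotes constants that may change from line to line.

### A.1. Proof of Theorem 2.1

*Necessity.* For integers $m,M$, put $u_g(y)=E_g[\min\{\tilde f(y),M\};N\le m]$. This is the expectation of a bounded function of $\xi,X_1,\dots,X_m$, so
$$|u_{f_k}(y)-u_f(y)|\le Mm\|f_k-f\|_1.$$
Unbiasedness gives $f_k\ge u_{f_k}$ a.e., and hence $\liminf f_k\ge u_f$ a.e. Letting $m,M\to\infty$ yields (3).

*Sufficiency.* Call a family of densities $(g_f)_{f\in\mathcal F}$ a *residual* if $g_f\ge c'$ for some $c'>0$ and
$$g_f=bf-\sum_{i=1}^sb_i(f)u_i,$$
where $b>0$, the functions $u_i$ are bounded, and the $b_i$ are continuous on $\mathcal F$. The family $g_f=f$ is a residual. By (3), every residual satisfies $\liminf g_{f_k}\ge g_f$ a.e. when $f_k\to f$.

We claim that for every residual there is a fixed-sample estimator $T$, taking finitely many bounded densities as values, such that $E_fT\le\frac32g_f$ a.e. for all $f$.

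Let $e_{f,\delta}$ be the essential infimum of the functions $g_{f'}$ with $f'\in\mathcal F$ and $\|f'-f\|_1<\delta$. Then $\int e_{f,\delta}\to1$ as $\delta\downarrow0$. Otherwise there would be $\eta>0$ and finite sets $\mathcal G_k\subset\mathcal F$ within distance $1/k$ of $f$ such that $\int\min_{f'\in\mathcal G_k}g_{f'}<1-\eta$. Listing these sets one after another gives a sequence $f_l\to f$. By Fatou's lemma $\int\liminf g_{f_l}\le1-\eta$, which is a contradiction.

After truncating and normalizing $e_{f,\delta}$, we obtain for each $f$ a radius $\delta_f>0$ and a bounded density $v_f$ such that
$$v_f\le\tfrac{10}9g_{f'}\ \text{ a.e. whenever }\|f'-f\|_1<\delta_f.$$
Cover $\mathcal F$ by finitely many balls with centres $f_i$ and radii $\delta_{f_i}/2$. Put $\delta=\min_i\delta_{f_i}/2$ and $M=\max_i\|v_{f_i}\|_\infty$.

Histograms are uniformly consistent in $L^1$ over a compact class. Hence there is a fixed-sample estimator $\hat f$ with $P_f(\|\hat f-f\|_1>\delta/2)\le c'/(3M)$ for all $f$. Let $\hat\imath$ minimize $\|\hat f-f_i\|_1-\delta_{f_i}$. When $\|\hat f-f\|_1\le\delta/2$, comparison with a ball containing $f$ gives
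$$\|f-f_{\hat\imath}\|_1-\delta_{f_{\hat\imath}}<2\|\hat f-f\|_1-\delta\le0.$$
Thus $T=v_{f_{\hat\imath}}$ satisfies $E_fT\le\frac{10}9g_f+c'/3\le\frac32g_f$, which proves the claim.

The probabilities $P_f(\hat\imath=i)$ are continuous in $f$, so $2g_f-E_fT\ge g_f/2$ is again a residual. Iterating from $g_f=f$ gives estimators $T_j$ and densities $g_f^{(k)}$ with
$$f=\sum_{j=1}^k2^{-j}E_fT_j+2^{-k}g_f^{(k)}.$$
The last term has mass $2^{-k}$. Draw $J$ with $P(J=j)=2^{-j}$, take the observations required by $T_J$, and report $T_J$. This estimator is smooth and unbiased. ∎

### A.2. Proof of Theorem 2.2

For a random function $Z$ on $I$, which may depend on $f$, write
$$\|Z\|_*=\sup_{f\in\mathcal F}\ \sup_{y\in I}\ \{E_fZ(y)^2\}^{1/2},\qquad Z^\circ=Z-\int Z.$$
Minkowski's inequality gives $\|\int Z\|_*\le\|Z\|_*$.

We first record a normalization. Let $0<c_0\le1\le C_0$. Choose a $C^\infty$, 1-Lipschitz function $\chi:\mathbb R\to[c_0/4,3C_0]$ equal to the identity on $[c_0/2,2C_0]$, and put $\Pi(u)=\chi(u)/\int\chi(u)$. If $t$ is a density with values in $[c_0/2,2C_0]$, then
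$$|\Pi(u)-t|\le\frac4{c_0}\Big\{|u-t|+2C_0\int|u-t|\Big\}.$$
Therefore
$$\|\Pi(u)-t\|_*\le\Gamma\|u-t\|_*,\qquad\Gamma=4(1+2C_0)/c_0.\tag{10}$$

**LEMMA A.1.** *Let $(g_f)$ be densities with $c_0\le g_f\le C_0$. Suppose that estimators $\hat g_m$, based on $m$ observations from $f$, satisfy $\|\hat g_m-g_f\|_*\le Ar(m)$ for all large $m$. Then there is a random density $T$, bounded above and below by positive constants, with $E_fT(y)=g_f(y)$ for all $f,y$. Its sample size is independent of the data and satisfies $P(N>m)\le Cr(m)$. If the $\hat g_m$ are $C^\infty$, so is $T$.*

*Proof.* Fix $\alpha'\in(\alpha,1/2)$ and an integer $M$ with
$$M^{-\alpha}\le\tfrac12,\qquad\Gamma\sum_{k\ge1}M^{k(\alpha'-1/2)}\le\tfrac12.$$
Put $m_j=m_0M^j$ and $r_j=r(m_j)$. Set $\pi_0=1$, $\pi_j=8\Gamma AM^{\alpha'}r_j$ for $j\ge1$, and $w_j=\pi_j-\pi_{j+1}$. Take $m_0$ so large that the hypothesis applies, $\pi_1\le c_0/2$, and $M^{-\alpha'}\le r_{j+1}/r_j\le1/2$ for all $j$. Then $w_{j+1}\ge4\Gamma Ar_j$.

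We define estimators $T_j$, based on $m_j$ observations, recursively. For $i<j$, let $\bar T_{ij}$ be the average of $T_i$ over the $M^{j-i}$ consecutive blocks of length $m_i$. Put
$$t_j=\frac{g_f-\pi_{j+1}-\sum_{i<j}w_iE_fT_i}{w_j},\qquad \hat t_j=\frac{\hat g_{m_j}-\pi_{j+1}-\sum_{i<j}w_i\bar T_{ij}}{w_j},\qquad T_j=\Pi(\hat t_j).$$
Each $t_j$ integrates to one, and
$$t_{j+1}=1+\frac{w_j}{w_{j+1}}(t_j-E_fT_j).\tag{11}$$
We show by induction that
$$c_0/2\le t_j\le2C_0,\qquad e_j:=w_j\|T_j-t_j\|_*\le2\Gamma Ar_j.$$
The first assertion holds for $t_0=(g_f-\pi_1)/(1-\pi_1)$. Suppose it holds for $j$ and that the second holds for all $i<j$. Independence of the blocks gives $w_i\|\bar T_{ij}-E_fT_i\|_*\le M^{(i-j)/2}e_i$. By (10),
$$e_j\le\Gamma\Big\{Ar_j+\sum_{i<j}M^{(i-j)/2}\,2\Gamma AM^{(j-i)\alpha'}r_j\Big\}\le2\Gamma Ar_j.$$
Then (11) gives $|t_{j+1}-1|\le e_j/w_{j+1}\le1/2$, completing the induction.

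It follows that $g_f-\sum_{i<j}w_iE_fT_i=\pi_{j+1}+w_jt_j\to0$ uniformly. Draw $J$ with $P(J=j)=w_j$, and set $N=m_J$ and $T=T_J$. Then $E_fT=g_f$. For $m\ge m_0$ we have $P(N>m)=\pi_j\le Cr(m)$, where $j$ is the first index with $m_j>m$. ∎

Theorem 2.2 is the case $b=1$, $u=0$ of the next lemma.

**LEMMA A.2.** *Assume A2. Let $b\ge1$, and let $u$ be a uniformly bounded random function based on a fixed number of observations. Suppose that $g_f=bf-E_fu$ is a density for every $f$, and that $\inf_{f,y}g_f(y)>0$. Then there is a strictly positive random density $T$ with $E_fT(y)=g_f(y)$ and $\|T\|_*<\infty$. Its sample size is independent of the data and satisfies $P(N>m)\le Cr(m)$. If $u=0$, then $T$ is $C^\infty$.*

*Proof. Step 1: kernels.* Take $K\in C_c^\infty(0,1)$ with integral one and vanishing moments of orders $1,\dots,\lceil\beta\rceil$. Take a $C^\infty$ function $\omega$ equal to $1$ on $[0,1/3]$ and to $0$ on $[2/3,1]$. For $h\le1/3$ put
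$$K_h(y,x)=\prod_{l=1}^d\frac1h\Big\{\omega(y_l)K\Big(\frac{x_l-y_l}h\Big)+(1-\omega(y_l))K\Big(\frac{y_l-x_l}h\Big)\Big\}.$$
This kernel is bounded by $Ch^{-d}$ and vanishes when $|x-y|_\infty>h$. By Taylor's formula, $|E_fK_h(y,X_1)-f(y)|\le Ch^\beta$ uniformly on $I$.

Let $h_j=2^{-j}$, $f_j(y)=E_fK_{h_j}(y,X_1)$, $k_j=K_{h_j}-K_{2h_j}$ and $D_j=f_j-f_{j-1}$. Then $|D_j|\le Bh_j^\beta$ for a constant $B$, and for any large $j_0$,
$$f=1+f_{j_0}^\circ+\sum_{j>j_0}D_j^\circ.\tag{12}$$

*Step 2: the multiplicative stages.* For a large constant $\kappa_0$, define
$$q_j=j^\lambda h_j^\beta,\qquad n_j=\Big\lceil\frac{\kappa_0}{jq_j^2h_j^d}\Big\rceil.$$
Since $\alpha(1+2\lambda)=2\lambda$, we have $q_j\asymp r(n_j)$. Put
$$v_j(y,x)=\frac{k_j(y,x)}{n_jq_j},\qquad V_j(y)=\prod_{i=1}^{n_j}\{1+v_j(y,X_i)\},\qquad Z_j=\int V_j.$$
We have $|v_j|\le Cjq_j/\kappa_0$. For large $j$, therefore, $|v_j|\le1$ and $Bh_j^\beta\le q_j/3$. Then $V_j\ge0$ and
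$$E_fV_j=\Big(1+\frac{D_j}{n_jq_j}\Big)^{n_j}\le e^{1/3}<\tfrac32.$$
Moreover $n_jE_fv_j(y,X_1)^2\le Cj/\kappa_0$, with $C$ independent of $\kappa_0$. Using $(1+v)^4\le1+4v+11v^2$ for $|v|\le1$, we can choose $\kappa_0$ so that
$$E_fV_j(y)^4\le Ch_j^{-\delta},\qquad\delta=\min(\beta,d)/3.\tag{13}$$

If $|y-y'|_\infty>4h_j$, then $v_j(y,\cdot)v_j(y',\cdot)=0$. Let $z,z'$ be the expectations of these two functions, both at most $1/n_j$ in absolute value. Then
$$|Cov(V_j(y),V_j(y'))|=|(1+z+z')^{n_j}-(1+z+z'+zz')^{n_j}|\le C/n_j.$$
The remaining pairs $(y,y')$ have measure $O(h_j^d)$. Since $n_j\ge h_j^{-d}$ for large $j$, (13) and Chebyshev's inequality give
$$P_f(Z_j>2)\le4Var(Z_j)\le Ch_j^{d-\delta/2}.$$
Put $R_j=(V_j-Z_j)1\{Z_j>2\}$. Jensen's inequality gives $E_fZ_j^4\le Ch_j^{-\delta}$, so by the Cauchy–Schwarz inequality,
$$\|R_j\|_*^2\le Ch_j^{d/2-3\delta/4}\le C.\tag{14}$$

Now define
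$$S_j=1+\tfrac13(V_j-Z_j)1\{Z_j\le2\}.$$
This is a $C^\infty$ density with $\frac13\le S_j\le1+\frac13V_j$. With $\varphi_j(z)=q_j\{(1+z/(n_jq_j))^{n_j}-1\}-z$, we have the identity
$$3q_jE_fS_j=3q_j+D_j^\circ+\varphi_j(D_j)^\circ-q_jE_fR_j.\tag{15}$$

*Step 3: the remainder is easier to estimate than $f$.* Put $q=3\sum_{j>j_0}q_j$ and
$$g_f^*=\frac{g_f-3b\sum_{j>j_0}q_jE_fS_j}{1-bq}.$$
Since $E_fS_j\le3/2$, we can fix $j_0$ so large that the $g_f^*$ are densities, uniformly bounded above and away from zero. By (12) and (15),
$$(1-bq)g_f^*=b\Big\{1-q+f_{j_0}^\circ-\sum_{j>j_0}\varphi_j(D_j)^\circ+\sum_{j>j_0}q_jE_fR_j\Big\}-E_fu.\tag{16}$$
We estimate each term from $m$ observations. Sample means and block averages estimate $f_{j_0}$ and $E_fu$ with error $O(m^{-1/2})$ in $\|\cdot\|_*$.

For $|z|\le2Bh_j^\beta$ we have $\varphi_j(0)=0$ and $|\varphi_j'(z)|\le e|z|/q_j\le Cj^{-\lambda}$. If $mh_j^{2\beta+d}<1$, estimate $\varphi_j(D_j)$ by zero. Otherwise apply $\varphi_j\circ\chi_j$ to $m^{-1}\sum_ik_j(y,X_i)$. Here $\chi_j$ is $C^\infty$, 1-Lipschitz, bounded by $2Bh_j^\beta$, and equal to the identity on $[-Bh_j^\beta,Bh_j^\beta]$. The total error is at most
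$$C\sum_jj^{-\lambda}\min\{h_j^\beta,(mh_j^d)^{-1/2}\}\le Cr(m).$$
The last inequality holds because the terms increase geometrically up to $h_j\asymp m^{-1/(2\beta+d)}$ and then decrease geometrically.

Estimate $E_fR_j$ by a block average if $n_j\le m$, and by zero otherwise. By (14), the total error is at most
$$C\sum_jq_j\min\{1,(n_j/m)^{1/2}\}\le Cr(m),$$
because $q_j\asymp r(n_j)$ decreases geometrically and $q_j\sqrt{n_j}$ increases geometrically.

Only finitely many of these estimates are nonzero, and they are $C^\infty$ when $u=0$. Thus Lemma A.1 applies to $g_f^*$ and gives an estimator $T^*$.

*Step 4: mixing.* With probability $3bq_j$, take $n_j$ observations and report $S_j$, for $j>j_0$. With the remaining probability $1-bq$, report $T^*$. The expectation of the result is $g_f$. Its sample size satisfies
$$P(N>m)\le Cr(m)+3b\sum_{j:\,n_j>m}q_j\le Cr(m).$$
By (13), its second moment is at most $C+C\sum_jq_jh_j^{-\delta/2}<\infty$. ∎

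### A.3. Proof of Theorem 2.3

Draw $Y$ from $\tilde P$. By unbiasedness, $Y$ has the same density as the observations under every member of $\mathcal F$. Probabilities without a subscript refer to the fixed interior $f$, and limits are taken as $j\to\infty$.

*Step 1: perturbations.* Let $h=2^{-j}$ and $\tau=h^\beta$. Partition $I$ into $h^{-d}$ cubes $I_k$ of side $h$, with corners $z_k$. Take a nonzero $\psi\in C_c^\infty((0,1)^d)$ with $\int\psi=0$, and put
$$\psi_k(y)=\psi\Big(\frac{y-z_k}h\Big),\qquad\phi_k=\frac{\psi_k}f,\qquad\theta=\int\psi^->0.$$
Choose $\psi$ so small that $|\phi_k|\le1$ and $f\pm\tau\psi_k\in\mathcal F$ for all $j,k$. Let $A_k=\{\psi_k<0\}$ and $A=\bigcup_kA_k$. Define
$$U_k=\sum_{i\le N}\phi_k(X_i),\qquad\nu_k=\#\{i\le N:X_i\in I_k\},\qquad\Lambda_k^\pm=\prod_{i\le N}\{1\pm\tau\phi_k(X_i)\}.$$
We drop the index $k$ when it refers to the cube containing $Y$.

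Put $m=h^{-(2\beta+d)}$. Let $G$ be the event that $N\le m$ and that, for every $k$,
$$\nu_k\le C(Nh^d+j),\qquad|U_k|\le C\big(\sqrt{Nh^dj}+j\big),\qquad\nu_k\le C\ \text{ if }N\le h^{-d/2}.\tag{17}$$
For a deterministic sample size $l\le m$, the first two bounds follow from Bernstein's inequality, since $E\phi_k(X_1)=0$ and $E\phi_k(X_1)^2\le Ch^d$. The third follows because at least $s$ of $l$ observations fall in $I_k$ with probability at most $(Clh^d)^s$. A union bound over $k$ and $l$ shows that, for a large enough constant in (17) and large $j$,
$$P(G^c)\le P(N>m)+\tau^2.$$

*Step 2: two consequences of nonnegativity.* Under $f\pm\tau\psi_k$, the probability of $\{Y\in A_k\}$ equals $P(Y\in A_k)\mp\theta\tau h^d$. By change of measure, it is at least $E[\Lambda_k^\pm;Y\in A_k,G]$. Write $H=G\cap\{Y\in A\}$ and sum over $k$ to obtain
$$E[\Lambda^\pm-1;H]\le P(G^c)\mp\theta\tau.\tag{18}$$
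Let $\sigma=\tau^2\nu$, which is bounded on $G$ by (17). For $\tau\le1/2$ we have $\Lambda^\pm\ge e^{\pm\tau U-\sigma}$. Hence
$$\Lambda^+-1\ge\tau U-\sigma,\qquad\frac{\Lambda^++\Lambda^-}2-1\ge\frac12e^{-\sigma}\tau^2U^2-\sigma.$$
Put $\Delta=P(G^c)+E[\sigma;G]$. Using (18) first with the upper sign, and then averaged over both signs, gives
$$\theta\le\Delta/\tau+E[-U;H],\qquad\tau^2E[U^2;H]\le C\Delta.\tag{19}$$

*Step 3: large sample sizes contribute nothing.* The assumption $P(N>t)=o(r(t))$ and $\alpha<1/2$ imply, as $t\to\infty$,
$$E[N;N\le t]=o(t\,r(t)),\qquad E[\sqrt N;N\le t]=o(\sqrt t\,r(t)).$$
Since $r(m)\asymp\tau j^{-\lambda}$ and $\tau^2h^dm=1$, (17) gives $\Delta=o(\tau j^{-\lambda})$.

Put $m_1=mj^{-1-2\lambda}$, so that $r(m_1)\asymp\tau j^\lambda$. By the Cauchy–Schwarz inequality and (19),
$$E[|U|;H,N>m_1]\le\big\{C\tau^{-2}\Delta\,P(N>m_1)\big\}^{1/2}=o(1).$$
Next, $\sqrt{h^djm_1}=\tau^{-1}j^{-\lambda}$. Therefore (17) gives
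$$E[|U|;H,\,h^{-d/2}<N\le m_1]\le C\sqrt{h^dj}\;o\big(\sqrt{m_1}\,r(m_1)\big)+CjP(N>h^{-d/2})=o(1).$$

*Step 4: small sample sizes.* Let $\mathcal C=\{Y\in\{X_1,\dots,X_N\}\}$ and $\zeta=\sum_k\psi_k^-(Y)/f(Y)$. Then $0\le\zeta\le1$ and $E\zeta=\theta$.

The observations are almost surely distinct and $N$ is finite. So, for all large $j$, the cube containing $Y$ contains no observation different from $Y$. Almost surely, therefore,
$$-U\,1\{Y\in A\}=\zeta1_{\mathcal C}\quad\text{for all large }j.$$
On $G\cap\{N\le h^{-d/2}\}$, whose probability tends to one, we have $|U|\le C$. Bounded convergence gives
$$E[-U;H,N\le h^{-d/2}]=E[\zeta;\mathcal C]+o(1).$$
Together with (19) and Step 3, this shows that $E[\zeta;\mathcal C^c]\to0$.

The measure $B\mapsto P(Y\in B,\mathcal C^c)$ has a density $f_1\le f$ that does not depend on $j$. The function $\sum_k\psi_k^-$ is $h$-periodic in each coordinate, with mean $\theta$, so it converges weakly to $\theta$. Thus
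$$E[\zeta;\mathcal C^c]=\int\frac{f_1}f\sum_k\psi_k^-\ \longrightarrow\ \theta\int\frac{f_1}f.$$
Hence $f_1=0$ a.e. and $P(\mathcal C)=1$, which is the first assertion.

A smooth estimator gives the observations mass zero, so it cannot satisfy $P(N>m)=o(r(m))$. Finally, $EN^s<\infty$ with $s>\alpha$ would imply that relation by Markov's inequality. ∎

### A.4. Proof of Theorem 2.4

By (7), Lemma A.2 applies to
$$g_f=\frac{f-(1-p)E_f\hat f}p.$$
Let $\bar T$ be the average of $B$ independent copies of the resulting estimator, computed from disjoint blocks of $X_{n+1},X_{n+2},\dots$. With probability $1-p$, stop at $n$ and report $\hat f$. Otherwise report $\bar T$.

The expectation is $(1-p)E_f\hat f+pg_f=f$, and (b) holds by construction. For large $m$, a union bound gives $P(N>m)\le CB\,r((m-n)/B)=O(r(m))$, which proves (a).

Let $G_f$ be the distribution function of $g_f$. Then $G_f-F=-\frac{1-p}pBias[\hat F]$. The distribution function of $\bar T$ has mean $G_f$ and variance at most $C/B$. Therefore
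$$Var[\tilde F]\le(1-p)\{Var[\hat F]+Bias^2[\hat F]\}+\frac{(1-p)^2}pBias^2[\hat F]+\frac CB.$$
For large $B$ this is (8). The same computation applies to densities, because $\|T\|_*<\infty$. ∎

### A.5. Proof of Theorem 2.5

(i) Take $\hat f=\Pi\big(n^{-1}\sum_iK_h(\cdot,X_i)\big)$ with $h=n^{-1/(2\beta+d)}$, $c_0=c$ and $C_0=L$. By (10), $\|\hat f-f\|_*\le Cn^{-\alpha}$. Thus (7) holds for large $n$, and Theorem 2.4 with $\varepsilon=n^{-2\alpha}$ gives the result.

(ii) Let $h=1/\lceil(\kappa_1n/p)^{1/(2\beta+1)}\rceil$, where $\kappa_1$ is a large constant. The range of $p$ ensures that
$$h^\beta\le\kappa_1^{-\alpha}p,\qquad h\ge C^{-1}n^{-1/(\beta+1)}.$$
Let $Q$ be the orthogonal projection onto piecewise polynomials of degree at most $\lceil\beta\rceil$ on the cells of length $h$. Let $\check f$ be the corresponding projection estimator. It integrates to one and is bounded by $C/h$. Writing $1_x$ for the indicator of $[0,x]$, its integral is
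$$\check F(x)=\frac1n\sum_{i=1}^n(Q1_x)(X_i).$$
We have $|Qf-f|\le Ch^\beta$, and $Qf-f$ integrates to zero on each cell. Hence $|Bias[\check F(x)]|\le Ch^{\beta+1}$.

The function $Q1_x$ agrees with $1_x$ outside the cell containing $x$. Since $\|Q1_x\|_2^2-\|1_x\|_2^2=-\|1_x-Q1_x\|_2^2$, we obtain
$$n\,Var[\check F(x)]=F(x)\{1-F(x)\}-hf(x)\,v(x/h)+O\big(h^{1+\min(\beta,1)}\big).$$
Here $v$ is 1-periodic. For $0<s<1$, $v(s)$ is the squared $L^2[0,1]$ distance from $1_s$ to the polynomials of degree at most $\lceil\beta\rceil$. In particular $\bar v=\int_0^1v>0$. Uniformly over $\mathcal F$,
$$\int_0^1Var[\check F]=\frac1n\Big\{\int_0^1F(1-F)-\bar vh+o(h)\Big\}.\tag{20}$$

Put $\hat f=\check f$ if $\check f$ is nonnegative, and $\hat f=1$ otherwise. For large $n$ we have $Qf\ge c/2$. Bernstein's inequality for the finitely many coefficients in each cell then gives
$$P(\hat f\ne\check f)\le Ch^{-1}e^{-nh/C},$$
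which is smaller than every power of $1/n$. So the bias bounds and (20) also hold for $\hat f$. For large $\kappa_1$, the bias of $\hat f$ is at most $pc$, and (7) holds.

Integrating (8), and using $h^{2\beta+1}\le p/(\kappa_1n)$ with $\kappa_1$ large, we get for large $n$
$$MISE(\tilde F)\le\frac{1-p}n\Big\{\int_0^1F(1-F)-\frac{\bar vh}2\Big\}+\varepsilon.$$
Since $N$ is independent of the data,
$$MISE(F_N)=E[1/N]\int_0^1F(1-F)\ge\frac{1-p}n\int_0^1F(1-F).$$
Taking $\varepsilon=\bar vh/(8n)$ and using $p\le1/2$ proves (9). ∎
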